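# On best approximation by radial functions with prescribed centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov showed that radial functions with $n$ suitable centers on the unit sphere approximate the Sobolev class of smoothness $r$ on the ball of $\mathbf R^d$ with error of order $n^{-r/(d-1)}$, and that no $n$ centers do better. We find the order of the error for *every* set $A$ of centers on the sphere. It is $\delta(A)^{-r}$, where $\delta(A)$ is the least degree of a polynomial that vanishes on $A$ and is not a multiple of the equation of the sphere. The same formula holds on every irreducible plane curve of degree at least two. In all dimensions it holds on every irreducible algebraic hypersurface that is a quadric or is centrally symmetric, and that does not lie in a harmonic cone. We also prove that density forces the optimal order in two settings. If $S$ is any plane set, or a centrally symmetric union of hypersurfaces in $\mathbf R^d$, and the radial functions centered in $S$ are dense in $C(\mathbf R^d)$, then $n$ centers taken from $S$ give the order $n^{-r/(d-1)}$.

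## 1. Introduction

This paper studies how the error of approximation by radial functions depends on the position of their centers.

Let $d\ge2$. With a nonempty set $A\subset\mathbf R^d$, finite or not, we associate the linear space
$$\mathcal R(A)=\operatorname{span}\{g(|x-a|^2):\ a\in A,\ g\in C(\mathbf R)\}.$$
Write $B$ for the unit ball and $L_p=L_p(B)$. For a positive integer $r$ put
$$W_p^r=\Big\{f:\ \|f\|_{L_p}+\max_{|\alpha|=r}\|\partial^\alpha f\|_{L_p}\le1\Big\}.$$
We fix $1\le q\le p\le\infty$ and study the quantity
$$e(A)=\operatorname{dist}(W_p^r,\mathcal R(A),L_q)=\sup_{f\in W^r_p}\ \inf_{u\in\mathcal R(A)}\|f-u\|_{L_q}.$$

Polynomials are real unless stated otherwise. The space of polynomials on $\mathbf R^d$ of degree at most $s$ is $\mathcal P_s$, and $Z(P)$ is the real zero set of $P$. A *harmonic cone* is the zero set of $h(x-b)$, where $b\in\mathbf R^d$ and $h\neq0$ is a homogeneous harmonic polynomial. The positive constants $c,c_1,c_2,\dots$ depend only on $d,r,p,q$.

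For $p=q=2$, Maiorov [9, Theorem 2.1] proved that
$$e(A)\le c_1n^{-r/(d-1)}\quad\text{for some set $A$ of $n$ points on the unit sphere},\tag{1}$$
$$e(A)\ge c_2n^{-r/(d-1)}\quad\text{for every set $A$ of $n$ points in }\mathbf R^d.\tag{2}$$
An $L_p$ version is due to Lin, Cao and Xu [6]. For ridge functions in the range $q\le p$, see Geuchen et al. [5] and the references there. In [10] Maiorov characterized the sets of shifts of one radial polynomial that span a certain polynomial space as the uniqueness sets of that space. Estimates (1) and (2) do not give the error for a specified set of centers, nor do they say which sets can replace the sphere.

For prescribed centers the earlier work has concentrated on density. Lin and Pinkus observed that $\mathcal R(S)$ is dense in $C(\mathbf R^d)$, for uniform convergence on compact sets, if no nonzero harmonic polynomial vanishes on $S$ (see [8], [2] and [1, Proposition 6.1]). The difficult sets are those on which a harmonic polynomial does vanish. Using analytic microlocal analysis, Agranovsky and Quinto [2] proved that, for $d=2$, the space $\mathcal R(S)$ is dense if and only if $S$ is not contained in the union of a harmonic cone and a finite set. Their conjecture for higher dimensions, and partial results on it, are described in [1]. These density theorems give no rate of approximation. For ridge functions, density is decided by the homogeneous polynomials vanishing on the set of directions (Vostrecov and Kreines [13], Lin and Pinkus [7]). This suggests the invariant used below.

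## 2. Main results

Let $P$ be a polynomial of degree $D\ge1$. Its *polars* are the polynomials
$$b\cdot\nabla P+\beta\,(DP-x\cdot\nabla P),\qquad b\in\mathbf R^d,\ \beta\in\mathbf R.\tag{3}$$
They have degree at most $D-1$. We call $P$ *admissible* if at least one of the following holds:

(i) $P$ divides no nonzero harmonic polynomial;

(ii) $P$ has a nonzero polar of degree at most $D-2$.

The equation of the sphere satisfies both conditions. The equations of the hyperbola $x_1x_2=1$, the hyperboloid $x_1^2+x_2^2-2x_3^2=1$ and the saddle $x_3=x_1x_2$ are harmonic, so they violate (i). They satisfy (ii).

For a nonempty set $A\subset Z(P)$ define
$$\delta_P(A)=\min\{\deg Q:\ Q|_A=0,\ P\nmid Q\}.$$
If there is no such $Q$, we put $\delta_P(A)=\infty$ and $\delta_P(A)^{-r}=0$.

**Theorem 2.1.** *Let $1\le q\le p\le\infty$, and let $P$ be an admissible polynomial of degree $D$, irreducible over $\mathbf R$. Then for every nonempty set $A\subset Z(P)$,*
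$$c_1D^{-r}\,\delta_P(A)^{-r}\ \le\ e(A)\ \le\ c_2D^{r}\,\delta_P(A)^{-r}.$$

The centers need not be separated or evenly distributed, and the hypersurface enters the constants only through its degree. In three natural families, harmonic cones are the only obstruction to admissibility.

**Proposition 2.2.** *Let $P$ be nonconstant. Suppose that $d=2$, or that $\deg P=2$, or that $P(2x_0-x)=\pm P(x)$ for some point $x_0$. Then $P$ is admissible, or $P$ divides $h(x-b)$ for some $b$ and some homogeneous harmonic polynomial $h\ne0$. In particular, for $d=2$ every irreducible polynomial of degree at least two is admissible.*

The exception is necessary. If $A$ lies in a harmonic cone, then $\mathcal R(A)$ is not dense in $C(\mathbf R^d)$. If moreover $|b|<1$, then $e(A)$ is bounded below by a positive number independent of the subset $A$ of that cone (see A.2).

**Consequence 2.3.** *Let $P$ be as in Theorem 2.1 and let $A=\{a_1,\dots,a_n\}\subset Z(P)$. The estimate*
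$$c_1n^{-r/(d-1)}\le e(A)\le c_2D^{rd/(d-1)}\,n^{-r/(d-1)}$$
*holds*

1. *for all distinct points $a_1,\dots,a_n$, if $d=2$;*
2. *for almost all $n$-tuples with respect to $(d-1)$-dimensional measure on $Z(P)$, in any dimension.*

Taking $P=|x|^2-1$ we recover (1). Theorem 2.1 also identifies all the configurations on the sphere that have the optimal order: they are those for which $\delta_P(A)$ is of order $n^{1/(d-1)}$.

The next theorem strengthens (2) by replacing the number of centers with the Hilbert function
$$\chi_A(s)=\dim\{Q|_A:\ Q\in\mathcal P_s\}\le\operatorname{card}A .$$

**Theorem 2.4.** *There is $\gamma=\gamma(d)\in(0,1)$ such that, for every nonempty $A\subset\mathbf R^d$ and every integer $s\ge1$, the inequality $\chi_A(s)\le\gamma s^{d-1}$ implies $e(A)\ge cs^{-r}$.*

Our last result concerns the sets that can replace the sphere in (1). Denote the dimension of the space of harmonic polynomials of degree at most $s$ by
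$$N_s=\binom{s+d-1}{d-1}+\binom{s+d-2}{d-1}\sim\frac{2s^{d-1}}{(d-1)!}.$$

**Theorem 2.5.** *Let $1\le q\le p\le\infty$. Let $S$ be an arbitrary subset of $\mathbf R^2$, or a centrally symmetric union of $C^1$ hypersurfaces in $\mathbf R^d$ (the pieces may be arbitrarily small). Suppose that $\mathcal R(S)$ is dense in $C(\mathbf R^d)$. Then there are integers $\kappa$ and $n_0$, depending on $S$, such that*

1. *for every $s\ge1$ there is $A\subset S$ with $\operatorname{card}A\le N_{s+\kappa}$ and $\mathcal P_s\subset\mathcal R(A)$;*
2. *for every $n\ge n_0$ there is $A\subset S$ with $\operatorname{card}A\le n$ and $e(A)\le cn^{-r/(d-1)}$, where $c$ does not depend on $S$.*

The representations in part 1 use polynomial profiles $g$. For such profiles the number of centers is asymptotically the least possible, since at least $N_s$ are always needed (Lemma 5.1).

We note two limits of these results. For $d\ge3$ we do not decide whether the upper bound holds on nonconical hypersurfaces that violate both (i) and (ii); these have degree at least three and no center of symmetry. Also, as in (1) and (2), the centers do not depend on the function being approximated.

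The proofs are arranged as follows. In Section 3 we encode the moments of a linear functional as a solution of the free Schrödinger equation and prove an orthogonality relation. Section 4 contains the main step: under condition (ii), divisibility of the moments by $P$ forces the integral of a nonzero square to vanish. The upper bounds are derived in Section 5. In Section 6 we count the conditions for a polynomial to be orthogonal to $\mathcal R(A)$, and in Section 7 we obtain the lower bounds.

## 3. Moments of radial polynomials and an orthogonality relation

For $K\ge0$ put
$$M_K(A)=\operatorname{span}\{|x-a|^{2k}:\ a\in A,\ 0\le k\le K\}\subset\mathcal R(A).$$
Let $\mu$ be a real linear functional on the space of all polynomials in $x$. Its *moments* are the polynomials
$$w_j(a)=\frac1{j!}\,\mu\big((2a\cdot x-|x|^2)^j\big)=\sum_{i=0}^j\frac{\mu\big((2a\cdot x)^i(-|x|^2)^{j-i}\big)}{i!\,(j-i)!}.\tag{4}$$
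Thus $\deg w_j\le j$. Since $2a\cdot x-|x|^2=|a|^2-|x-a|^2$,
$$\mu|_{M_K(A)}=0\iff w_0,\dots,w_K\text{ vanish on }A.\tag{5}$$
The part of $w_j$ of degree $j$ is $\mu((2a\cdot x)^j)/j!$. It is zero only if $\mu$ annihilates all homogeneous polynomials of degree $j$.

We work with polynomials in $a\in\mathbf R^d$ and one more variable $\zeta$. The monomial $a^\alpha\zeta^j$ is given the *weight* $2j-|\alpha|$ and the *defect* $j-|\alpha|$. Let $\operatorname{wt}F$ and $\operatorname{df}F$ be the least weight and the least defect of the monomials of $F$; both are $+\infty$ if $F=0$. They come from gradings of an integral domain, so they are additive under multiplication. For $\varepsilon>0$ set
$$F^\varepsilon(a,\zeta)=F(a/\varepsilon,\varepsilon^2\zeta).$$
This substitution multiplies a monomial of weight $\tau$ by $\varepsilon^\tau$.

Consider the formal series $T\mu=\sum_jw_j(a)\zeta^j$. By (4), its monomials have nonnegative defect. Its part of weight $\tau$ depends only on the values of $\mu$ on homogeneous polynomials of degree $\tau$, and contains only powers $\zeta^j$ with $j\le\tau$.

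Call $\mu$ *finite* if it annihilates the homogeneous polynomials of all large degrees. Equivalently, $\mu(f)=\varphi(\partial)f(0)$ for a polynomial $\varphi$. In this case $T\mu$ is the polynomial
$$T\mu(a,\zeta)=\varphi(\partial_x)\,e^{\zeta(2a\cdot x-|x|^2)}\big|_{x=0}.\tag{6}$$
Let $\mathcal S$ be the space of all polynomials (6).

**Lemma 3.1.** *The space $\mathcal S$ is invariant under $F\mapsto F^\varepsilon$ and under every operator*
$$\mathcal D=(b-\beta a)\cdot\nabla_a-2\zeta\,b\cdot a+2\beta\zeta\,\partial_\zeta,\qquad b\in\mathbf R^d,\ \beta\in\mathbf R.$$
*Moreover, $\operatorname{wt}\mathcal DF\ge\operatorname{wt}F$ and $\operatorname{df}\mathcal DF\ge\operatorname{df}F$ for every polynomial $F(a,\zeta)$.*

**Proof.** Let $\mathcal E=e^{\zeta(2a\cdot x-|x|^2)}$. Replacing $(a,\zeta)$ by $(a/\varepsilon,\varepsilon^2\zeta)$ in $\mathcal E$ is the same as replacing $x$ by $\varepsilon x$. Direct differentiation gives
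$$\mathcal D\mathcal E=2\zeta(\beta x-b)\cdot(a-x)\,\mathcal E=(\beta x-b)\cdot\nabla_x\mathcal E .$$
If $\mu$ is finite, so are the functionals $f\mapsto\mu(f(\varepsilon\,\cdot))$ and $f\mapsto\mu((\beta x-b)\cdot\nabla f)$. This proves the invariance.

The operators $a\cdot\nabla_a$ and $\zeta\partial_\zeta$ multiply each monomial by a number. The operator $\partial/\partial a_i$ raises weight and defect by one. Multiplication by $\zeta a_i$ raises weight by one and preserves defect. □

For $y\in\mathbf R$ let $z=1+iy$ and $G_z(a)=z^{-d/2}e^{-|a|^2/z}$, so that $|G_z(a)|^2=|z|^{-d}e^{-2|a|^2/|z|^2}$. For real polynomials $F,H$ with $\operatorname{df}F+\operatorname{df}H\ge2$ define
$$\langle F,H\rangle=\int_{\mathbf R}\int_{\mathbf R^d}F(a,1/z)\,H(a,1/\bar z)\,|G_z(a)|^2\,da\,dy.\tag{7}$$
The substitution $a=|z|a'$ shows that the inner integral of the absolute value is $O(|z|^{-2})$. So (7) converges absolutely. The substitution $y\mapsto-y$ shows that the form is real and symmetric. If $F\ne0$ and $\operatorname{df}F\ge1$, then $\langle F,F\rangle>0$, because the integrand is $|F(a,1/z)G_z(a)|^2$.

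**Lemma 3.2.** *If $U\in\mathcal S$ and $\operatorname{df}F\ge2$, then $\langle F,U\rangle=0$.*

**Proof.** We may take $F=a^\alpha\zeta^j$ with $|\alpha|\le j-2$. By (6),
$$U(a,1/z)\,G_z(a)=\varphi(\partial_x)G_z(a-x)\big|_{x=0}=\varphi(-\partial_a)G_z(a),$$
where $\varphi$ does not depend on $z$. The Fourier transform of $G_z$ is $\pi^{d/2}e^{-z|\xi|^2/4}$. By Plancherel's theorem, the inner integral in (7) equals
$$2^{-d}z^{-j}\int_{\mathbf R^d}\Big[(i\partial_\xi)^\alpha e^{-z|\xi|^2/4}\Big]\ \overline{\varphi(-i\xi)}\ e^{-\bar z|\xi|^2/4}\,d\xi .$$
The expression in brackets is $e^{-z|\xi|^2/4}$ times a complex polynomial in $(z,\xi)$ of degree at most $|\alpha|$ in $z$. Since $z+\bar z=2$, the product of the two exponentials does not depend on $y$. Hence the inner integral is a linear combination, with constant coefficients, of powers $z^{-k}$ with $k\ge j-|\alpha|\ge2$. Finally, $\int_{\mathbf R}(1+iy)^{-k}\,dy=0$ for $k\ge2$. □

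## 4. Moments divisible by an admissible polynomial

Case (i) of the next lemma is the argument of Lin and Pinkus mentioned in Section 1. Case (ii) is the new part. Its use of orthogonality against positivity has a classical model in the Brelot–Choquet theorem [4], which says that a nonconstant nonnegative polynomial divides no nonzero harmonic polynomial.

**Lemma 4.1.** *Let $P$ be an admissible polynomial of degree $D$, not necessarily irreducible. If $P$ divides $w_0,\dots,w_{s+D}$, then $\mu$ annihilates $\mathcal P_s$.*

**Proof.** Suppose it does not. Let $t\le s$ be the least degree of a homogeneous polynomial on which $\mu$ is nonzero. Then $w_t\ne0$, and the least weight occurring in $T\mu$ is exactly $t$.

*Case* (i). Let $k\le t$ be the least index with $w_k\neq0$, and put $u_j(a)=\mu(|x-a|^{2j})$. Expanding the powers of $|x-a|^2=|a|^2-(2a\cdot x-|x|^2)$, we get $u_j=0$ for $j<k$ and $u_k=(-1)^kk!\,w_k$. If $k=0$, then $w_k$ is constant. Otherwise
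$$\Delta u_k=2k(2k+d-2)\,u_{k-1}=0.$$
In both cases $w_k$ is a nonzero harmonic multiple of $P$, contrary to (i).

*Case* (ii). Let $R\neq0$ be a polar (3) of degree $D-m$, where $2\le m\le D$. Let $\mathcal D$ be the operator of Lemma 3.1 with the same $b$ and $\beta$. We regard $P$ and $R$ as polynomials in $a$, so that
$$\operatorname{wt}P=\operatorname{df}P=-D,\qquad \operatorname{wt}R=\operatorname{df}R=m-D .$$

Put $K=s+D$. By hypothesis there is a polynomial $V(a,\zeta)$ with
$$PV=\sum_{j=0}^Kw_j(a)\zeta^j .$$
Let $U$ be the part of $T\mu$ of weight at most $K$. It is the series of the functional that agrees with $\mu$ in degrees up to $K$ and vanishes in higher degrees. Hence $U\in\mathcal S$. Every term of $U$ has degree at most $K$ in $\zeta$, and so it is a term of $PV$. Therefore
$$U=PV+E,\qquad \operatorname{wt}E\ge K+1,\qquad\operatorname{df}E\ge0.\tag{8}$$
In particular $\operatorname{wt}(PV)=t$ and $\operatorname{df}(PV)\ge0$, which gives $\operatorname{wt}V=t+D$ and $\operatorname{df}V\ge D$.

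Apply $\mathcal D$ to (8). Since $(b-\beta a)\cdot\nabla P=R-\beta DP$, we obtain
$$\mathcal DU=RV+PV_1+\mathcal DE,\qquad V_1=\mathcal DV-\beta DV.\tag{9}$$
By Lemma 3.1 we have $\mathcal DU\in\mathcal S$, the polynomial $\mathcal DE$ obeys the same bounds as $E$ in (8), and
$$\operatorname{wt}(RV)=t+m,\qquad \operatorname{wt}(RV_1)\ge t+m,\qquad \operatorname{df}(RV),\ \operatorname{df}(RV_1)\ge m\ge2.\tag{10}$$

Write $\langle F,H\rangle_\varepsilon=\langle F^\varepsilon,H^\varepsilon\rangle$. All the pairings below are defined, by (8) and (10). Lemmas 3.1 and 3.2 give
$$\langle RV,\mathcal DU\rangle_\varepsilon=0,\qquad\langle U,RV_1\rangle_\varepsilon=0 .$$
The factors $P$ and $R$ do not involve $\zeta$, so they can be exchanged in (7):
$$\langle RV,PV_1\rangle_\varepsilon=\langle PV,RV_1\rangle_\varepsilon=-\langle E,RV_1\rangle_\varepsilon .$$
Pairing (9) with $RV$, we arrive at the identity
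$$\langle RV,RV\rangle_\varepsilon=\langle E,RV_1\rangle_\varepsilon-\langle RV,\mathcal DE\rangle_\varepsilon.\tag{11}$$

Now let $\varepsilon\to0$. The right side of (11) is $O(\varepsilon^{K+1+t+m})$. Let $F_0\ne0$ be the part of $RV$ of weight $t+m$. The left side of (11) equals
$$\varepsilon^{2(t+m)}\big(\langle F_0,F_0\rangle+O(\varepsilon)\big),$$
and $\langle F_0,F_0\rangle>0$. It follows that $K+1\le t+m\le s+D=K$, which is impossible. □

**Proof of Proposition 2.2.** Admissibility is invariant under translations. We may assume that $P$ divides a harmonic polynomial $H\ne0$, since otherwise (i) holds. Subscripts will denote homogeneous components.

It suffices either to verify (ii) or to find a translation after which $P_{D-1}=0$. Indeed, in the second case the polar
$$DP-x\cdot\nabla P=\sum_{k\le D-2}(D-k)P_k$$
has degree at most $D-2$. If it is nonzero, (ii) holds. If it is zero, then $P$ is homogeneous and divides the leading form of $H$, which is harmonic.

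*Symmetric polynomials.* Move $x_0$ to the origin. Then $P$ is even or odd, and so $P_{D-1}=0$.

*Quadrics.* Write $P=x\cdot Mx+2v\cdot x+P_0$ with a symmetric matrix $M$. If $v$ lies in the range of $M$, a translation removes the linear term. Otherwise there is $b\in\ker M$ with $b\cdot v\ne0$. Then the polar $b\cdot\nabla P=2b\cdot v$ is a nonzero constant.

*The plane.* Here $H=\operatorname{Re}f(x_1+ix_2)$ for a complex polynomial $f$ of degree $l\ge D$. After a translation, $f$ has no term of degree $l-1$. Writing $H=PQ$, we get
$$P_DQ_{l-D}=H_l,\qquad P_{D-1}Q_{l-D}+P_DQ_{l-D-1}=0 .$$
The form $H_l$ is a product of $l$ pairwise nonproportional real linear forms. So $P_D$ and $Q_{l-D}$ are coprime, and $P_D$ divides $P_{D-1}$. Hence $P_{D-1}=0$.

The same factorization shows that in the plane every irreducible divisor of $h(x-b)$ is linear. This gives the last assertion. □

## 5. Polynomial spaces contained in $\mathcal R(A)$

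A polynomial lies in $M_K(A)$ if it is annihilated by every functional that annihilates $M_K(A)$. Therefore (5) and Lemma 4.1 give the following statement for an admissible $P$ of degree $D$:
$$\text{if $P$ divides every $Q\in\mathcal P_{s+D}$ that vanishes on $A$, then }\ \mathcal P_s\subset M_{s+D}(A).\tag{12}$$

**Proof of Theorem 2.1** (Upper bound). Put $\delta=\delta_P(A)$. If $\delta\le D+1$, the estimate follows from the trivial bound $e(A)\le c$. If $D+2\le\delta<\infty$, then (12) applies with
$$s=\delta-D-1\ge\frac{\delta}{D+2}\ge\frac\delta{3D},$$
and Jackson's inequality (A.1) gives $e(A)\le c(3D/\delta)^r$. If $\delta=\infty$, then (12) applies for every $s$, and $e(A)=0$. □

The next lemma removes superfluous centers.

**Lemma 5.1.** *For every nonempty $S\subset\mathbf R^d$ and every $K\ge0$ there is $A\subset S$ with $\operatorname{card}A\le N_K$ and $M_K(A)=M_K(S)$. If $\mathcal P_s\subset M_K(S)$, then $\operatorname{card}S\ge N_s$.*

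**Proof.** Let $M=M_K(S)$, a finite-dimensional space. The identity
$$\Delta|x-a|^{2k}=2k(2k+d-2)|x-a|^{2k-2}$$
shows that $\Delta M\subset M$ and $\Delta^{K+1}M=0$. It also shows that $M/\Delta M$ is spanned by the classes of $|x-a|^{2K}$, $a\in S$. Choose $A\subset S$ so that the corresponding classes form a basis. Then $M=M_K(A)+\Delta M$. Iterating this equality and using $\Delta M_K(A)\subset M_K(A)$, we get $M=M_K(A)$. Moreover,
$$\operatorname{card}A=\dim(M/\Delta M)=\dim\ker(\Delta|_M).$$
If $\mathcal P_s\subset M$, this number is at least $N_s$.

On the other hand, $M$ is spanned by the polynomials $(2a\cdot x-|x|^2)^j$ with $j\le K$. So in every element of $M$, the homogeneous components of degree greater than $K$ are divisible by $|x|^2$. For a harmonic element these components are harmonic, and hence zero by A.2. Thus $\operatorname{card}A\le N_K$. □

**Proof of Theorem 2.5.** We first find $\kappa$ such that
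$$\mathcal P_s\subset M_{s+\kappa}(S)\qquad\text{for all }s.\tag{13}$$
If no nonzero polynomial vanishes on $S$, then (13) holds with $\kappa=0$, by (5) and the remark following it.

Otherwise let $Q_1,\dots,Q_l$ generate the ideal of polynomials vanishing on $S$, and let $P$ be their greatest common divisor. Then $S\subset Z(P)\cup Y$, where $Y$ is the common zero set of the polynomials $Q_i/P$. By A.3, the set $Y$ has $(d-1)$-dimensional measure zero, and it is finite if $d=2$. We claim that $P$ is nonconstant and admissible.

Let $d=2$. If the claim fails, Proposition 2.2 shows that $S$ lies in the union of a harmonic cone and a finite set. Then $\mathcal R(S)$ is not dense, by the theorem of [2] stated in Section 1. Only this direction of that theorem is used.

Now let $S$ be a union of hypersurfaces, symmetric about $x_0$. The set $S\setminus Z(P)$ meets each hypersurface in a relatively open set, and it is contained in $Y$. It is therefore empty. So $S\subset Z(P)$, and $P$ is nonconstant and generates the ideal of $S$. This ideal is invariant under the involution $x\mapsto2x_0-x$, whence $P(2x_0-x)=\pm P(x)$. If $P$ were not admissible, Proposition 2.2 would place $S$ in a harmonic cone. By A.2, this contradicts density.

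The claim is proved, and (12) gives (13) with $\kappa=\deg P$. Part 1 now follows from Lemma 5.1. For part 2, take the largest $s$ with $N_{2s}\le n$. For large $n$ we have $s\ge\kappa$ and $s\ge cn^{1/(d-1)}$. It remains to apply part 1 and (A.1). □

## 6. Polynomials orthogonal to radial functions

Maiorov [9, Sections 5 and 6] showed, by separating variables, that orthogonality to all radial functions with one center imposes $O(k)$ linear conditions on $\mathcal P_k$. We need a version in which the conditions depend polynomially on the center throughout $\mathbf R^d\setminus\{0\}$.

**Lemma 6.1.** *Let $k\ge1$ and let $A\subset\mathbf R^d$ be nonempty. The polynomials $v\in\mathcal P_k$ such that $\int_Bvu\,dx=0$ for all $u\in\mathcal R(A)$ form a subspace of codimension at most $18k\,\chi_A(3k)$.*

**Proof.** Let $\Phi$ be the entire function described in A.4, and put
$$F_v(a,\lambda)=\int_Bv(x)\,\Phi(\lambda|x-a|^2)\,dx .$$
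All Taylor coefficients of $\Phi$ are nonzero. So if $F_v(a,\lambda)=0$ for all $\lambda>0$, then $v$ is orthogonal to every power of $|x-a|^2$. By the Weierstrass theorem it is then orthogonal to $\mathcal R(\{a\})$.

By A.4 and the chain rule,
$$\int_Bv(x)e^{ix\cdot\xi}\,dx=-2d|B|\;v(-i\partial_\xi)\Phi'(|\xi|^2)=\sum_{j=0}^kv_j(\xi)\,\Phi^{(j+1)}(|\xi|^2).$$
Multiply by $e^{-ia\cdot\xi}$ and average over the sphere $|\xi|^2=\lambda$. This gives
$$\begin{aligned}F_v(a,\lambda)&=\sum_{j=0}^k\Phi^{(j+1)}(\lambda)\;v_j(i\partial_a)\Phi(\lambda|a|^2)\\&=\sum_{j,l=0}^k\lambda^l\,v_{jl}(a)\,\Phi^{(j+1)}(\lambda)\,\Phi^{(l)}(\lambda|a|^2).\end{aligned}\tag{14}$$
Here $v_j$ and $v_{jl}$ are complex polynomials of degree at most $k$. They depend linearly on $v$ and do not depend on $\lambda$. Taking real parts in (14), we may assume that the $v_{jl}$ are real.

Differentiating the equation for $\Phi$ in A.4, we get
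$$4w\,\Phi^{(j+2)}(w)+(4j+2d)\,\Phi^{(j+1)}(w)+\Phi^{(j)}(w)=0.$$
By induction on $j$, both $w^j\Phi^{(j)}(w)$ and $w^j\Phi^{(j+1)}(w)$ are combinations of $\Phi(w)$ and $\Phi'(w)$ with polynomial coefficients of degree at most $j$. Multiplying (14) by $\lambda^k(\lambda|a|^2)^k$, we therefore obtain
$$\lambda^{2k}|a|^{2k}F_v(a,\lambda)=\sum_{\sigma,\tau\in\{0,1\}}\ \sum_{l=0}^{3k}\lambda^l\,\pi_{\sigma\tau l}(a;v)\,\Phi^{(\sigma)}(\lambda)\,\Phi^{(\tau)}(\lambda|a|^2),$$
where $\pi_{\sigma\tau l}(\cdot\,;v)\in\mathcal P_{3k}$ depends linearly on $v$.

The vanishing of all the $\pi_{\sigma\tau l}$ on $A$ amounts to at most $4(3k+1)\chi_A(3k)$ linear conditions on $v$. These conditions make $v$ orthogonal to the radial functions with centers in $A\setminus\{0\}$. For the center $0$ it suffices that the mean of $v$ over the sphere $|x|=\rho$ vanish identically in $\rho$. This adds at most $k+1$ conditions. The total is at most $18k\,\chi_A(3k)$. □

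## 7. The lower bounds

**Proof of Theorem 2.4.** We combine Lemma 6.1 with an extreme point argument that is standard in the theory of widths. Since $B$ has finite measure, it is enough to treat $p=\infty$, $q=1$.

Divide a fixed cube inside $B$ into $m^d$ equal cubes. In each of them place a rescaled copy $\psi_i$ of one fixed smooth bump, so that
$$0\le\psi_i\le1,\qquad \int\psi_i^2\,dx=c_0m^{-d},\qquad\|\partial^\alpha\psi_i\|_\infty\le cm^{|\alpha|}\quad(|\alpha|\le r).$$
For $\theta\in\mathbf R^{m^d}$ put $f_\theta=\sum_i\theta_i\psi_i$. Let $J_k$ be the linear operators of A.1. There is a positive integer $L=L(d)$ such that
$$\|f_\theta-J_{Lm}f_\theta\|_{L_\infty}\le\min\Big\{1,\frac{c_0}{4|B|}\Big\}\qquad\text{if }\ \max_i|\theta_i|\le1.\tag{15}$$

Set $\gamma=(6L)^{1-d}/(36L)$ and suppose that $\chi_A(s)\le\gamma s^{d-1}$. Since $\chi_A(s)\ge1$, we have $s\ge6L$. Take $m=\lfloor s/(3L)\rfloor$, so that $3Lm\le s\le6Lm$. Let $X$ be the space of those $\theta$ for which $J_{Lm}f_\theta$ is orthogonal to $\mathcal R(A)$ on $B$. By Lemma 6.1,
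$$\operatorname{codim}X\le18Lm\,\chi_A(3Lm)\le18Lm\,\gamma\,(6Lm)^{d-1}=m^d/2 .$$

Choose an extreme point $\theta$ of $X\cap[-1,1]^{m^d}$. At least $\dim X\ge m^d/2$ of its coordinates equal $\pm1$. Otherwise some nonzero vector of $X$ would vanish at all such coordinates, and we could move $\theta$ along that vector in both directions.

Put $v=J_{Lm}f_\theta$. By (15), $\|v\|_{L_\infty}\le2$ and $\int_Bf_\theta v\,dx\ge c_0/2-c_0/4$. Hence for every $u\in\mathcal R(A)$,
$$2\|f_\theta-u\|_{L_1}\ge\int_B(f_\theta-u)v\,dx\ge c_0/4 .$$
Since $c_1m^{-r}f_\theta\in W_\infty^r$ and $m\le s$, we conclude that $e(A)\ge cs^{-r}$. □

**Proof of Theorem 2.1** (Lower bound). We may assume that $\delta=\delta_P(A)$ is finite. Note that $\delta\ge1$. Take $Q$ of degree $\delta$ that vanishes on $A$ and is not divisible by $P$. As $P$ is irreducible, $P$ and $Q$ are coprime.

For $s\ge D+\delta$, the subspaces $P\mathcal P_{s-D}$ and $Q\mathcal P_{s-\delta}$ of $\mathcal P_s$ vanish on $A$. Their intersection is $PQ\,\mathcal P_{s-D-\delta}$. Consequently,
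$$\begin{aligned}\chi_A(s)&\le\dim\mathcal P_s-\dim\mathcal P_{s-D}-\dim\mathcal P_{s-\delta}+\dim\mathcal P_{s-D-\delta}\\&=\sum_{i=0}^{D-1}\sum_{j=0}^{\delta-1}\binom{s-i-j+d-2}{d-2}\le D\delta\,(2s)^{d-2}.\end{aligned}$$
The integer $s=\lceil2^d/\gamma\rceil D\delta$ satisfies $s\ge D+\delta$ and $\chi_A(s)\le\gamma s^{d-1}$. Theorem 2.4 gives $e(A)\ge c(D\delta)^{-r}$. □

**Proof of Consequence 2.3.** The lower estimate follows from Theorem 2.4 with $s=\lceil(n/\gamma)^{1/(d-1)}\rceil$. For the upper estimate it suffices, by Theorem 2.1, to show that
$$\delta_P(A)\ge\tfrac12(n/D)^{1/(d-1)}.$$

For $d=2$, Bézout's theorem gives $n\le D\,\delta_P(A)$.

In general we may assume $n\ge D$, because $\delta_P(A)\ge1$. Define $s$ by $s+1=\lfloor(n/D)^{1/(d-1)}\rfloor$. The quotient of $\mathcal P_s$ by its subspace of multiples of $P$ has dimension at most $D(s+1)^{d-1}\le n$. By A.3, a nonzero element of this quotient vanishes only on a null subset of $Z(P)$. Choose the points one at a time. As long as the subspace of elements vanishing at the points already chosen is nonzero, almost every next point lowers its dimension. So for almost all $n$-tuples this subspace ends up being zero, which means that $\delta_P(A)\ge s+1$. □

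## Appendix A

We collect the standard facts used above.

### A.1. Jackson's inequalities

For $1\le q\le p\le\infty$ and $s\ge1$,
$$\operatorname{dist}(W^r_p,\mathcal P_s,L_q)\le cs^{-r}\tag{A.1}$$
(see [12] and [5, Proposition 2.5]). There are also linear operators $J_k:C([-1,1]^d)\to\mathcal P_k$ such that $\|f-J_kf\|_\infty\le C(d)\,k^{-1}\|\nabla f\|_\infty$ for $f\in C^1$. One may take tensor products of the univariate Jackson operators of degree at most $\lfloor k/d\rfloor$.

### A.2. Harmonic polynomials

No nonzero harmonic polynomial is divisible by $|x|^2$ [11, Chapter IV]. If $h$ is a homogeneous harmonic polynomial and $h(a)=0$, the Funk–Hecke formula gives
$$\int_{S^{d-1}}h(\omega)\,g(|\rho\omega-a|^2)\,d\omega=0$$
for all $\rho>0$ and all continuous $g$. Hence the functions $h(x-b)\psi(|x-b|^2)$, with $\psi$ smooth and compactly supported, are orthogonal on $\mathbf R^d$ to every radial function centered on the cone $h(x-b)=0$. If $|b|<1$, a nonzero function of this form can be supported in $B$.

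### A.3. Algebraic sets

If finitely many polynomials have no common nonconstant factor, their common real zero set has dimension at most $d-2$. Such a set has $(d-1)$-dimensional Hausdorff measure zero, and it is finite when $d=2$ (see [3]). By Bézout's theorem, two coprime polynomials of degrees $D$ and $\delta$ have at most $D\delta$ common zeros in the plane.

### A.4. The spherical mean of a plane wave

With $d\omega$ the normalized measure on $S^{d-1}$, the entire function
$$\Phi(w)=\sum_{j\ge0}\frac{\Gamma(d/2)\,(-w/4)^j}{j!\,\Gamma(j+d/2)}$$
satisfies $4w\Phi''+2d\,\Phi'+\Phi=0$, and
$$\int_{S^{d-1}}e^{i\xi\cdot\omega}\,d\omega=\Phi(|\xi|^2),\qquad\int_Be^{ix\cdot\xi}\,dx=-2d|B|\,\Phi'(|\xi|^2).$$
These are the usual Bessel function formulas [11, Chapter IV].

## References

[1] M. Agranovsky, Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb R^3$, arXiv:1504.01250.

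[2] M. Agranovsky, E.T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, J. Funct. Anal. 139 (1996) 383–414.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] M. Brelot, G. Choquet, Polynômes harmoniques et polyharmoniques, in: Second colloque sur les équations aux dérivées partielles, Bruxelles, 1954, pp. 45–66.

[5] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.

[6] S. Lin, F. Cao, Z. Xu, The essential rate of approximation for radial function manifold, Sci. China Math. 54 (2011).

[7] V.Ya. Lin, A. Pinkus, Fundamentality of ridge functions, J. Approx. Theory 75 (1993) 295–311.

[8] V.Ya. Lin, A. Pinkus, Approximation of multivariate functions, in: H.P. Dikshit, C.A. Micchelli (Eds.), Advances in Computational Mathematics, World Scientific, Singapore, 1994, pp. 257–265.

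[9] V. Maiorov, On best approximation of classes by radial functions, J. Approx. Theory 120 (2003) 36–70.

[10] V. Maiorov, Representation of polynomials by linear combinations of radial basis functions, Constr. Approx. 37 (2013).

[11] E.M. Stein, G. Weiss, Introduction to Fourier Analysis on Euclidean Spaces, Princeton University Press, Princeton, NJ, 1971.

[12] A.F. Timan, Theory of Approximation of Functions of a Real Variable, Macmillan, New York, 1963.

[13] B.A. Vostrecov, M.A. Kreines, Approximation of continuous functions by superpositions of plane waves, Soviet Math. Dokl. 2 (1961) 1326–1329.
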